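# Hamiltonian learning from a single repeated experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols that learn a many-body Hamiltonian from its dynamics vary the initial state, the measurement basis or the evolution time. Here we prove that for generic two-body lattice Hamiltonians, none of these needs to be varied. Prepare every qubit along $X$, evolve for one short time, and measure every qubit along $Z$. The resulting bitstrings suffice to learn the three fields on each site and the nine couplings on each bond, up to an unavoidable time reversal. This holds in any dimension, for any finite interaction range, and for coefficients that vary freely in space. The number of shots needed to recover the terms at a site is polynomial in the inverse accuracy and independent of the system size. With logarithmically many evolution times, the same state and basis attain the shot-noise rate up to logarithms.

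**Introduction.** The short-time dynamics of product states give an efficient way to learn a local Hamiltonian [1]. Zubida, Yitzhaki, Lindner and Bairey [2] studied the experimental cost of this approach. They showed that both the number of shots $N$ and the number of state preparation and measurement (SPAM) settings can be independent of the system size. For a nearest-neighbor chain, their scheme uses 648 settings and reaches an error of order $N^{-1/4}$. Other methods reach the shot-noise rate [3, 4], or the Heisenberg limit using interleaved gates [5], and also rely on many settings.

Several works reduce the required access. Energy conservation allows a reconstruction from one initial state, provided every term of the Hamiltonian is measured [6]. Measurements can be confined to one site, given a restricted model or additional control [7–9]. Closest to this work, Gong, Ma, Chen, Cotler and Huang [10] learn generic two-body Hamiltonians on any graph from spatially uniform settings, using several preparation axes, measurement axes and times. They also consider a single setting with a variable evolution time. There they recover a translation-invariant model with five parameters.

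Here we show that one setting and one time suffice to learn a general two-body lattice Hamiltonian, with its extensive number of independent parameters. Such an experiment lies outside the reach of linear response, which gives only one equation per bond for nine unknowns. The remaining information sits in correlations along paths, and extracting it is a phase retrieval problem. We prove that this problem has a unique solution up to time reversal, and that the solution at each site depends only on data from a bounded neighborhood.

**Problem setting.** Consider $n$ qubits on a known graph of degree at most $z$, with

$$H=\sum_{v,\alpha}B_v^\alpha\sigma_v^\alpha+\sum_{\langle vv'\rangle,\alpha,\beta}J_{vv'}^{\alpha\beta}\sigma_v^\alpha\sigma_{v'}^\beta ,\qquad \alpha,\beta\in\{X,Y,Z\}. \tag{1}$$

We write $c$ for the vector of all coefficients, and $c_q$ for those of the terms acting on site $q$. Each shot returns a string $s\in\{\pm1\}^n$ of $Z$ outcomes with probability

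$$p_t(s)=\big|\langle s|e^{-itH}|+\rangle^{\otimes n}\big|^2. \tag{2}$$

Two obstructions are unavoidable. First, $H$ and its time reverse $-H^*$ give the same distribution. We denote the coefficients of $-H^*$ by $\bar c$. They are obtained by negating every term with an even number of $Y$ factors.

Second, all diagonal Hamiltonians give the uniform distribution, so no guarantee can hold for every $H$. As in Refs. [8, 10], we therefore use smoothed analysis. We assume that the coefficients are independent random variables in $[-1,1]$, with densities bounded by some $\Lambda\ge2$. This includes any bounded Hamiltonian perturbed by uniform noise of width $1/\Lambda$.

We also need the graph to contain long shortest paths. We call it *$R$-extendable* if two conditions hold:

- For every site $q$ and neighbor $v$, the edge $qv$ is the middle edge of a shortest path with $2R+1$ edges.
- For each $q$, these paths can be chosen so that the sites $v^+$ following the different neighbors $v$ are distinct.

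This covers every translation-invariant, finite-range set of bonds on a sufficiently large periodic cubic lattice, in any dimension. To see this, choose a generic linear function $\varphi$, and let $g$ be the bond vector maximizing it. Extend a bond $b$ on both sides by steps $g$ if $\varphi(b)>0$, and by steps $-g$ otherwise. The change in $\varphi$ shows that the path is shortest, and the sites $q+b\pm g$ are distinct. Honeycomb and kagome lattices qualify as well, through their zigzag and straight lines.

**Algorithm.** To learn $c_q$, we keep the outcomes in the ball $W$ of radius $6R$ around $q$. For nonempty $S\subseteq W$, let $g_S(t)$ be the coefficient of $s^S=\prod_{v\in S}s_v$ in the logarithm of the marginal $p_{t,W}$. Let $r(S)$ be the least number of terms in a connected cluster covering $S$. For the sets we use,

$$g_S(t)=t^{r(S)}\big(\ell_S+t\,\ell_S^++O(t^2)\big), \tag{3}$$

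where $\ell_S$ and $\ell_S^+$ are polynomials in the coefficients near $S$ (Appendix A). The reconstruction has four steps.

1. Compute $\hat g_S$ from the empirical marginal, and set $\hat\ell_S=\hat g_S/t^{r(S)}$.
2. Insert these numbers in fixed rational formulas, which return the couplings near $q$ up to time reversal (Proposition C.1).
3. Obtain the $Y$ fields from $\ell_{\{v\}}=-2\big(B_v^Y+\sum_{v'}J_{vv'}^{YX}\big)$.
4. Obtain $B_q^X$ and $B_q^Z$ from linear combinations of the residuals $\hat\ell_S-\ell_S(\hat J)$, as in Eq. (D1).

The formulas depend only on the graph near $q$. Their existence is the main content of the proof. They can be found once and for all by searching over polynomial identities of increasing degree.

**Estimating the reconstruction error.** Our main result bounds the error of this algorithm, and of a variant that uses several times.

**Theorem 1.** *There is an absolute constant $R$, and for every $z$ a constant $C$, with the following property. Let the graph be $R$-extendable, let $\varepsilon,\eta\in(0,\frac12)$, and put $\kappa=(\eta/\Lambda)^C$. Suppose we are given either*

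*(a) $N=\lceil(\kappa\varepsilon)^{-C}\rceil$ shots of the experiment (2), all at the single time $t=\kappa\varepsilon$; or*

*(b) $N=\lceil(\kappa\varepsilon)^{-2}\log^C\frac1{\kappa\varepsilon}\rceil$ shots, divided among $O(\log\frac1{\kappa\varepsilon})$ predetermined times.*

*Then $O(nN)$ arithmetic operations yield estimates $\hat c_q$ such that, for every site $q$,*

$$\Pr\Big[\min\big(\|\hat c_q-c_q\|_\infty,\ \|\hat c_q-\bar c_q\|_\infty\big)\le\varepsilon\Big]\ge1-\eta .$$

*The probability is over the Hamiltonian and the shots.*

The proof at $q$ uses extendability only within a bounded distance of $q$. The theorem therefore also applies to the bulk sites of a lattice with open boundaries.

**System size scaling.** Neither $t$ nor $N$ depends on $n$. To assemble the local estimates, we must choose between $c_q$ and $\bar c_q$ consistently. One known sign per site does this at a cost independent of the system size. Without prior information, we can match neighboring estimates.

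**Corollary 2.** *In the setting of Theorem 1, a single time suffices for each of the following.*

*(a) If the sign of every $B_q^Z$ is known, $\mathrm{poly}(\Lambda/\varepsilon)$ shots yield $\hat c$ with $\mathbb E\|\hat c-c\|_2^2\le\varepsilon^2\,\mathbb E\|c\|_2^2$.*

*(b) If the graph is connected, $\mathrm{poly}(n\Lambda/(\varepsilon\eta))$ shots yield $\hat c$ with $\min(\|\hat c-c\|_\infty,\|\hat c-\bar c\|_\infty)\le\varepsilon$, with probability at least $1-\eta$.*

**Separating the amplitude from its conjugate.** Why does one distribution contain enough information? When $S$ is a segment of a shortest path, $\ell_S$ involves only the bonds of that segment. It equals $K+\bar K$, where $K$ is a connected amplitude. The difficulty is to recover the two summands from their sum.

Suppose a second Hamiltonian gives the same data. Its couplings on one finite segment determine all the later ones along the path, so it has only finitely many free parameters. Far enough along the path, each new bond is therefore algebraically independent of everything before it, in both Hamiltonians. The data are linear in the new bond, which forces certain vector spaces built from the two Hamiltonians to coincide. Intersecting two consecutive spaces isolates the plane spanned by $K$ and $\bar K$, and we show that this plane can be split in only one way (Appendix B).

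The $X$ and $Z$ fields appear one order later in $t$. We prove that no change of the couplings can imitate their effect, which is why one time is enough (Appendix C).

**Conclusions.** A generic two-body lattice Hamiltonian can be learned by repeating one experiment, with no local addressing and no control during the evolution. The system-size independence found in Ref. [2] survives this restriction.

We have not estimated $R$ and $C$, and the values supplied by the proof are likely to be large. The protocol of Ref. [10] uses more settings, but needs only four-site marginals and allows arbitrary graphs. It remains open to obtain practical constants with one setting, and to treat terms acting on three or more sites.

## A. Short-time expansion of the outcome distribution

### A.1 Locality

Identify a state $|\psi\rangle$ with the function $s\mapsto2^{n/2}\langle s|\psi\rangle$. The initial state is the constant $1$. The operator $Z_v$ multiplies by $s_v$, and $\Pi_v=(1-X_v)/2$ extracts the part odd in $s_v$. Put $L=-iH$ and $F=\log(e^{tL}1)$, as a formal power series. Then

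$$\log(2^np_t)=F+\bar F .$$

In Appendices A–C the coefficients are indeterminates over $\mathbb C$, and a bar denotes the substitution $c\mapsto\bar c$. For real $c$, this substitution turns $F$ into its complex conjugate.

The following is the usual linked-cluster property. Ref. [10] uses its analogue for cumulants.

**Lemma A.1.** *Let $S\neq\emptyset$. In the coefficient of $t^rs^S$ in $F$, or in $\log p_{t,W}$, every monomial consists of $r$ terms forming a connected cluster that covers $S$. If $W$ contains all sites within distance $r$ of $S$, the coefficients in $\log p_{t,W}$ and $F+\bar F$ agree.*

*Proof.* To compute the coefficient of a monomial, set all other terms to zero. If the remaining terms split into two groups on disjoint sites, the amplitude and the marginals factorize, so their logarithms contain no mixed monomial. There is also no dependence on untouched sites. Finally, a connected cluster of $r$ terms covering $S$ lies inside $W$, and for it $2^{|W|}p_{t,W}=2^np_t$. ∎

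### A.2 Correlations along a path

Expand $L$ in the single-site basis $1,Z,\Pi,Z\Pi$, using $X=1-2\Pi$ and $Y=-iZ+2iZ\Pi$. On an oriented edge $vv'$, we name five of the coefficients:

| Operator | Coefficient |
|---|---|
| $Z_vZ_{v'}$ | $A=-J^{ZY}-J^{YZ}-i(J^{ZZ}-J^{YY})$ |
| $Z_v\Pi_{v'}$ | $d=2J^{YX}+2iJ^{ZX}$ |
| $\Pi_vZ_{v'}$ | $u=2J^{XY}+2iJ^{XZ}$ |
| $\Pi_v\Pi_{v'}$ | $U=-4iJ^{XX}$ |
| $Z_v(Z\Pi)_{v'}$ | $T_{vv'}=2J^{ZY}-2iJ^{YY}$ |

Note that $\bar U=-U$. We call $A,d,u,U,\bar A,\bar d,\bar u$ the *path coordinates* of the edge. Together with $T_{vv'}$ and $\bar T_{vv'}$, they are linear coordinates for its nine couplings.

**Lemma A.2.** *Take $r$ terms of this expansion: one on each edge of a path, and at most one on a single site of the path. The product of their coefficients enters $F$ with the factor*

$$t^r\int_{[0,1]^r}\prod_v\omega_v\,d\tau .$$

*Here each term is assigned a time $\tau$, and $\omega_v$ depends on the operators applied at $v$, listed from earliest to latest. It vanishes unless the list starts with $Z$. It is a multiple of $s_v^k$, where $k$ counts the entries equal to $Z$ or $Z\Pi$. Moreover,*

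$$\omega(Z)=\omega(Z,\Pi)=\omega(Z,\Pi,\Pi)=s_v,\qquad\omega(Z,Z\Pi)=1,\qquad\omega(Z,Z)=0 .$$

*Proof.* In $e^{tL}1$, the factor of any subcollection of the terms is an integral of this form, with each site contributing its time-ordered product applied to $1$. Define $\omega$ as the cumulants of these single-site products. Each product is then a sum over partitions of the operators at that site. Taking the logarithm keeps the choices of partitions that connect all $r$ terms. The incidence graph of terms and sites is a tree, so every partition must have one block. The stated properties follow from $\Pi1=0$, $\Pi s_v=s_v$ and $s_v^2=1$. ∎

Label the sites of a shortest path by integers, with edge $e$ joining $e-1$ to $e$. Let $S=\{i,\dots,j\}$. The only connected cluster of $j-i$ terms covering $S$ is the segment itself. To produce $s^S$, each endpoint must receive $Z$, and each interior site must receive $Z$ and later $\Pi$.

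Put $y_e=(A_e,u_e)^T$ and $w_e=(d_e,U_e)^T$. For a two-component polynomial $h(\tau)$, define

$$(\mathcal T_eh)(\tau)=y_e\int_\tau^1h^{(2)}+w_e\int_0^\tau h^{(1)},\qquad h_{ej}=\mathcal T_e\cdots\mathcal T_{j-1}\,y_j . \tag{A1}$$

Thus $h_{ej}(\tau)$ is the contribution of edges $e,\dots,j$ when edge $e$ acts at time $\tau$. Its two components correspond to applying $Z$ or $\Pi$ at site $e-1$. Lemma A.2 gives

$$\ell_S=D_{ij}:=K_{ij}+\bar K_{ij},\qquad K_{ij}=\int_0^1h^{(1)}_{i+1,j}. \tag{A2}$$

In particular, $K_{j-1,j}=A_j$. Splitting the integral according to the latest edge gives, for $j-i\ge2$,

$$(j-i)K_{ij}=d_{i+1}K_{i+1,j}+K_{i,j-1}u_j+\sum_{e=i+2}^{j-1}K_{i,e-1}U_eK_{ej}. \tag{A3}$$

At the next order, a cluster containing a single-site term consists of that term and the segment. The fields $B_v^Z$ and $B_v^X$ enter $L$, up to a constant, as $a_vZ_v+b_v\Pi_v$, where $a_v=-iB_v^Z$ and $b_v=2iB_v^X$. They enter $\bar L$ with the opposite sign. Hence

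$$\ell_S^+=E_{ij}(a,b)+E^0_{ij}. \tag{A4}$$

Here $E_{ij}$ is linear in $(a_v,b_v)_{v\in S}$, with coefficients polynomial in the couplings of the segment. The remainder $E^0_{ij}$ is a polynomial in the $Y$ fields on $S$ and the couplings touching $S$.

Lemma A.2 gives three rules for the unbarred part of $E_{ij}$:

- The field $b_v$ multiplies the integrand of $K_{ij}$ by $b_v(1-\tau)$, where $\tau$ is the time of the edge applying $Z$ at $v$.
- The field $a_j$ at the right endpoint replaces $y_j$ by $a_jw_j\tau$.
- For a field at any $v<j$, edge $j$ applies $Z$ at site $j$. Its contribution therefore does not involve the couplings $J_j^{\alpha X}$.

## B. Uniqueness along a path

In this appendix we take Eqs. (A1) and (A2) as definitions on a path that is infinite in both directions. Reversing the path and exchanging $u$ with $d$ preserves the data.

### B.1 A known segment acts as a measuring device

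For a pair $(h,\tilde h)$ of two-component polynomials, define a vector $\rho_e(h,\tilde h)$ with entries

$$\int_0^1\big(\mathcal T_{i+1}\cdots\mathcal T_{e-1}h+\bar{\mathcal T}_{i+1}\cdots\bar{\mathcal T}_{e-1}\tilde h\big)^{(1)},\qquad e-1-M\le i\le e-1 .$$

The map $\rho_e$ involves only the $M$ edges preceding $e$, and $\rho_e(h_{ej},\bar h_{ej})=(D_{ij})_i$.

**Lemma B.1.** *There is an $M\ge6$ for which $\rho_e$ is injective on pairs of degree at most four.*

*Proof.* This is a rank condition, so it suffices to verify it for one choice of complex path coordinates. We add edges on the left, keeping the matrices $(y,w)$ and $(\bar y,\bar w)$ invertible. The maps $\mathcal T$ and $\bar{\mathcal T}$ are then injective.

Suppose the functionals obtained so far annihilate a nonzero pair. Propagating it through the current edges gives a nonzero pair $(f,\tilde f)$. By symmetry, assume $f\ne0$. Consider two extensions.

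- Adding $k\ge0$ edges whose only nonzero coordinate is $u=1$, followed by one with only $A=1$, gives the value $\int_0^1f^{(2)}\tau^{k+1}/(k+1)!$.
- Adding $k\ge1$ edges with only $d=1$ gives $\int_0^1f^{(1)}(1-\tau)^k/k!$.

Since $f$ is a nonzero polynomial, one of these values is nonzero. It stays nonzero under a small perturbation making the new matrices invertible. The dimension of the kernel has thus decreased. Repeating finitely many times proves the lemma. ∎

Fix this $M$. Let $x_j$ denote the seven coordinates in $w_{j-1},\bar w_{j-1},y_j,\bar y_j$. The next lemma continues a solution one step at a time, in the spirit of Ref. [7].

**Lemma B.2.** *The coordinates $x_j$ are rational functions of $x_{j-M-1},\dots,x_{j-1}$ and of the data $D_{ij}$ with $j-M-2\le i<j$.*

*Proof.* Inverting $\rho_{j-1}$ gives

$$h_{j-1,j}=y_{j-1}u_j(1-\tau)+w_{j-1}A_j\tau \tag{B1}$$

and its bar. This determines $u_j$, $w_{j-1}A_j$ and their bars. Since $\bar U=-U$, it also determines $A_j/\bar A_j$. The remaining datum $D_{j-1,j}=A_j+\bar A_j$ fixes the scale. ∎

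### B.2 Time reversal is the only ambiguity

**Proposition B.3.** *Let $\mathbb F=\mathbb C(x_j:j\in\mathbb Z)$. Let $\gamma$ be an embedding of $\mathbb F$ into an extension field $\Omega$ of $\mathbb F$ that fixes $\mathbb C$ and every $D_{ij}$. Then $\gamma$ is the identity or the bar.*

*Proof.* Primes denote images under $\gamma$. The primed coordinates are algebraically independent, so Lemmas B.1 and B.2 apply to them too.

**Distant edges are independent of both solutions.** Let $\mathbb F_j=\mathbb C(x_i:i\le j)$ and $\mathbb L_j=\mathbb F_j(x'_{-M},\dots,x'_0)$. By Lemma B.2, $\mathbb L_j$ contains $x'_i$ for $-M\le i\le j$.

The transcendence degree of $\mathbb L_j$ over $\mathbb F_j$ is finite and nonincreasing in $j$, so it is eventually constant. By additivity of transcendence degrees, $x_{j+1},x_{j+2},\dots$ are then algebraically independent over $\mathbb L_j$. Fix a large $e$ in this range.

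**The data determine two subspaces.** Let $\mathcal S_e$ be the three-dimensional space over $\Omega$ of polynomials $h$ of degree at most one with $h(0)\in\Omega y_e$. Define

$$\mathcal U=\rho_e(\mathcal S_e,0),\quad\bar{\mathcal U}=\rho_e(0,\bar{\mathcal S}_e),\quad\mathcal V=\mathcal U\oplus\bar{\mathcal U},\quad\mathcal V_+=\rho_e(\mathcal T_e\mathcal S_{e+1},\bar{\mathcal T}_e\bar{\mathcal S}_{e+1}).$$

Define the primed spaces by the same formulas with primed coordinates. The first three spaces and their primed versions are defined over $\mathbb L_e$.

By Eq. (B1), $h_{e,e+1}\in\mathcal S_e$ has coordinates

$$\xi=(u_{e+1},\ d_eA_{e+1},\ U_eA_{e+1}).$$

The six entries of $(\xi,\bar\xi)$ are algebraically independent over $\mathbb L_e$. Hence $\mathcal V$ is the smallest subspace defined over $\mathbb L_e$ that contains the data vector $(D_{i,e+1})_i$. This vector also lies in $\mathcal V'$, and both spaces have dimension six. So $\mathcal V'=\mathcal V$. The same argument over $\mathbb L_{e+1}$, with the vector $(D_{i,e+2})_i$, gives $\mathcal V'_+=\mathcal V_+$.

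**Their intersection separates $K$ from $\bar K$.** The map $\mathcal T_e$ raises the degree by exactly one, and the constants in $\mathcal S_{e+1}$ are the multiples of $y_{e+1}$. Therefore $\mathcal S_e\cap\mathcal T_e\mathcal S_{e+1}=\Omega h_{e,e+1}$. Writing $\mathbf k=(K_{i,e+1})_i$, Lemma B.1 gives

$$\mathcal V\cap\mathcal V_+=\operatorname{span}(\mathbf k,\bar{\mathbf k}).$$

This plane equals its primed version, so it contains the nonzero vector $\mathbf k'\in\mathcal U'$. Let $\pi:\mathcal V\to\mathcal V/\mathcal U'$ be the quotient map. Then $\pi(\mathbf k)\wedge\pi(\bar{\mathbf k})=0$.

This is a bilinear relation in $(\xi,\bar\xi)$ with coefficients in $\mathbb L_e$, so it holds identically. If $\pi(\mathcal U)$ and $\pi(\bar{\mathcal U})$ were both nonzero, they would be the same line. That is impossible, because together they span a three-dimensional space. Hence $\mathcal U'$ equals $\mathcal U$ or $\bar{\mathcal U}$. The same holds for $\bar{\mathcal U}'$, so the two decompositions of $\mathcal V$ agree up to exchange.

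The data vectors with $j=e$ and $j=e+1$ both lie in $\mathcal V$. Decomposing them, we find that either $K'_{ij}=K_{ij}$ for both values of $j$ and all $e-1-M\le i\le e-1$, or $K'_{ij}=\bar K_{ij}$ for all of them. The statements for $e$ and $e+1$ share the entry $(e-1,e+1)$, so the same alternative holds for all large $e$. After composing $\gamma$ with the bar if necessary,

$$K'_{ij}=K_{ij}\qquad\text{for all large }i\text{ and }1\le j-i\le7. \tag{B2}$$

**The amplitudes determine the couplings.** Equation (B2) gives $A'=A$ on distant edges. Relabel eight consecutive distant sites as $0,\dots,7$. Subtracting the two versions of Eq. (A3) gives a homogeneous linear system for the differences

$$\delta d_1,\dots,\delta d_6,\qquad\delta u_2,\dots,\delta u_7,\qquad\delta U_2,\dots,\delta U_6 .$$

It suffices to check that this system has full column rank at one point. Take $d=1$, $u=-1$, $U=0$ and $A_j=j^3-(j-1)^3$. By Eq. (A3), $K_{ij}$ is then a divided difference of the cube function:

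$$K_{i,i+1}=3i^2+3i+1,\quad K_{i,i+2}=3i+3,\quad K_{i,i+3}=1,\quad K_{ij}=0\ \ (j-i\ge4).$$

The equation for $(i,j)=(0,7)$ gives $\delta U_4=0$. Those for $(0,6)$ and $(1,7)$ give $\delta U_3=\delta U_5=0$. Those for $(0,5)$ and $(2,7)$ give $\delta U_2=\delta U_6=0$. The equations for $(0,4),(0,3),(1,4),(1,3)$ now read

$$\delta d_1+\delta u_4=0,\quad6\delta d_1+3\delta u_3=0,\quad9\delta d_2+6\delta u_4=0,\quad19\delta d_2+7\delta u_3=0,$$

and their only solution is zero. The equations of lengths two and three then force the remaining differences to vanish.

The same argument applies to the barred coordinates, so $\gamma$ fixes all edges far to the right. The reflected version of Lemma B.2 shows that it fixes every edge. ∎

We use this result through a standard fact. In characteristic zero, an element fixed by every embedding over a subfield belongs to that subfield.

Choose a basis of the path coordinates of one edge in which each element is even or odd under the bar. The even elements, and the products of two odd ones, must then be rational functions of the $D_{ij}$. These finitely many formulas involve only finitely many data. Thus, for an absolute constant $R_1$:

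> $(\ast)$ The even path coordinates of an edge, and the pairwise products of its odd path coordinates, are rational functions of the data on the path extending $R_1$ edges to either side.

## C. Recovering the remaining coefficients

We take $R\ge\max(R_1,M+1)$, and enlarge it once more after Lemma C.2.

### C.1 All couplings near a site

**Proposition C.1.** *Consider the couplings on edges within distance $R+2$ of $q$. Each even coupling, and each product of two odd couplings, is a rational function of the coefficients $\ell_S$ with $S$ within distance $3R+3$ of $q$ and $r(S)\le2R+1$.*

*Proof.* Let $\gamma$ be an embedding of the field of rational functions of the coefficients that fixes $\mathbb C$ and these $\ell_S$. It suffices to show that $\gamma$ acts on the couplings in question as the identity or the bar.

By $(\ast)$, this holds separately for the path coordinates of each edge in the ball of radius $2R+3$. For two adjacent edges, oriented consecutively and labelled $1,2$, the leading coefficient on their three sites is

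$$\tfrac12(A_1u_2+d_1A_2)+\tfrac12(\bar A_1\bar u_2+\bar d_1\bar A_2),$$

plus monomials containing the third edge if the sites form a triangle. This polynomial changes when exactly one of the two edges is barred. Since the ball is connected, $\gamma$ makes the same choice on all its edges. Composing with the bar if necessary, we may assume that it fixes all their path coordinates.

It remains to treat $T$ and $\bar T$. Let $q'$ be within distance $R+2$ of $q$, and let $v$ be a neighbor of $q'$. Write the chosen shortest path as $q',v,v_1,v_2,\dots$, where $v_1=v^+$. Consider the sets

$$S_m=\{q',v_1,\dots,v_m\},\qquad1\le m\le M+1 .$$

We have $r(S_m)=m+1$. The contributing clusters are the paths $v_m,\dots,v_1,v',q'$, where $v'$ is a common neighbor of $v_1$ and $q'$.

Since $v'\notin S_m$, this site must receive $Z$ and later $Z\Pi$. By Lemma A.2, $(\ell_{S_m})_m=\rho(h,\bar h)$, where $\rho$ is the map of Lemma B.1 for the segment ending at $v_1$. The polynomial $h$ has degree at most one, and

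$$h^{(1)}(0)=\sum_{v'}A_{v^+v'}\,T_{q'v'} .$$

The opposite time ordering at $v'$ carries a factor $\tau$ and does not contribute at $\tau=0$.

Now $\gamma$ fixes both the entries of $\rho$ and the data, so it fixes $h$ and $\bar h$. Consider the square matrix $(A_{v^+v'})$ indexed by neighbors $v,v'$ of $q'$, with zeros for absent edges. The sites $v^+$ are distinct and lie at distance two from $q'$, so its nonzero entries are distinct indeterminates. Its diagonal is nonzero, and it is therefore invertible. Hence $\gamma$ fixes every $T_{q'v'}$, and likewise every $\bar T_{q'v'}$. ∎

### C.2 Couplings cannot imitate fields

**Lemma C.2.** *On the infinite path, let $\delta x_j,a_j,b_j$ be rational functions of the couplings such that*

$$\delta D_{ij}+E_{ij}(a,b)=0\qquad\text{for all }i<j, \tag{C1}$$

*where $\delta D_{ij}$ is the derivative of $D_{ij}$ in the direction $\delta x$. Then they all vanish.*

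*Proof.* We call $(\delta x_j,a_j,b_j)$ the unknowns of step $j$.

**Each step is determined by the preceding ones.** In the equations with $j-M-2\le i\le j-2$, step $j$ contributes $\rho_{j-1}(h,\tilde h)$, where

$$h=\mathcal T_{j-1}\big[\delta y_j+b_jy_j(1-\tau)+a_jw_j\tau\big]+\delta w_{j-1}A_j\tau .$$

The polynomial $\tilde h$ has the same form with barred coordinates and with $a_j,b_j$ negated. By Lemma B.1, $h$ and $\tilde h$ are linear functions of the preceding $M+2$ steps. Their $\tau^2$ coefficients determine

$$f=a_jw_j-b_jy_j,\qquad\tilde f=a_j\bar w_j-b_j\bar y_j,$$

and hence $a_j$ and $b_j$. The remaining coefficients and the equation for $(j-1,j)$ determine $\delta x_j$, by differentiating the proof of Lemma B.2.

Any fixed block of steps involves only finitely many couplings. Hence, for all large $j$, the steps from $0$ to $j$ involve only edges up to $j$.

**The fields $a_j$ vanish far to the right.** For large $j$, the preceding steps do not involve edge $j$. By the third rule after Eq. (A4), $f$ and $\tilde f$ do not involve $J_j^{\alpha X}$. Neither do

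$$\det(y_j,f)=a_j(A_jU_j-u_jd_j),\qquad\det(\bar y_j,\tilde f)=-a_j(\bar A_jU_j+\bar u_j\bar d_j).$$

If $a_j\ne0$, the ratio of these expressions does involve $J_j^{\alpha X}$. So $a_j=0$.

**The fields $b_j$ vanish far to the right.** Fix a large $e$, and let $\mathbb L$ be the field generated by the couplings of edges up to $e$. Let $j=e+r$ with $1\le r\le3$. Let $\delta h$ be the variation of $h_{ej}$ caused by $\delta x$ and by $b_e,\dots,b_j$.

All other contributions to the equations with $e-1-M\le i\le e-1$ are $\mathbb L$-linear in $(h_{ej},\bar h_{ej})$. By Lemma B.1,

$$\delta h\ \text{ is an }\mathbb L\text{-linear function of }(h_{e+1,j},\bar h_{e+1,j}), \tag{C2}$$

and so is the variation of $\bar h_{ej}$.

We compute the coefficient of $\tau^{r+1}$ in $\delta h^{(1)}$, to which only the fields contribute. Mark each site $v=e,\dots,j-1$ by $\uparrow$ if edge $v$ acts before edge $v+1$, and by $\downarrow$ otherwise. A marking $o$ contributes to $h^{(1)}_{ej}$ a monomial $m_o$ times a polynomial with leading coefficient $(-1)^{\#\uparrow}/r!$.

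Inserting $1-\tau$ at edge $k$ changes that leading coefficient to $-(-1)^{\#\uparrow}(j-k+1)/(r+1)!$. The field $b_v$ is inserted at edge $v$ for $\uparrow$ and at edge $v+1$ for $\downarrow$, while $b_j$ is inserted at edge $j$. The required coefficient is therefore $-1/(r+1)!$ times

$$\sum_o(-1)^{\#\uparrow}m_o\Big[b_j+\sum_{v=e}^{j-1}(j-v)b_v+\sum_{v:\,o_v=\uparrow}b_v\Big]. \tag{C3}$$

We first show by induction that $b_e,\dots,b_{e+3}\in\mathbb L$. We already know this for $b_e$. Suppose it holds up to $b_{j-1}$, and put $P=\sum_o(-1)^{\#\uparrow}m_o$. By (C2) and (C3), $b_jP$ and $b_j\bar P$ are homogeneous polynomials of degree $r$ over $\mathbb L$ in the coordinates of edges $e+1,\dots,j$.

The polynomials $P$ and $\bar P$ are coprime. Indeed, a nonconstant common factor would be homogeneous and involve only the variables $U$, whereas $P$ contains the monomial $A_eu_{e+1}\cdots u_j$. Hence $b_j$ is a polynomial of degree zero, so $b_j\in\mathbb L$.

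Now take $r=3$. The markings $\uparrow\uparrow,\uparrow\downarrow,\downarrow\uparrow,\downarrow\downarrow$ of sites $e+1,e+2$ give four distinct monomials in $h^{(2)}_{e+1,j}$, which occur nowhere else in $(h_{e+1,j},\bar h_{e+1,j})$. The polynomials multiplying them satisfy

$$\frac{(1-\tau)^2}2-\frac{1-\tau^2}2+\Big(\tau-\frac{\tau^2}2\Big)-\frac{\tau^2}2=0 .$$

By (C2), the coefficients of these monomials in (C3) obey the same relation. Up to a common nonzero factor, these coefficients are

$$\beta+b_{e+1}+b_{e+2},\qquad-(\beta+b_{e+1}),\qquad-(\beta+b_{e+2}),\qquad\beta,$$

for some $\beta\in\mathbb L$. Their alternating sum is $2b_{e+1}$, so $b_{e+1}=0$.

**All unknowns vanish.** Far to the right, Eq. (C1) now reads $\delta D_{ij}=0$. Differentiating the formulas in $(\ast)$ gives $\delta x=0$ there. The reflected version of the first part of the proof propagates these zeros along the whole path. ∎

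Each equation (C1) involves finitely many unknowns. By linear duality, an unknown that vanishes on every solution is a finite linear combination of the left-hand sides. Clearing denominators, we obtain finitely many polynomials $\lambda_{ij}$ and $Q\ne0$ in the couplings such that

$$\sum_{i<j}\lambda_{ij}\nabla D_{ij}=0,\qquad\sum_{i<j}\lambda_{ij}E_{ij}(a,b)=Q\,a_0 . \tag{C4}$$

There is a similar identity for $b_0$. We fix $R$ large enough that both identities involve only sites within distance $R$ of $0$.

## D. Statistical and systematic errors

Constants in this appendix depend only on $z$. There are finitely many possibilities for the ball $W$ and the chosen paths in it, and we fix the formulas of Appendix C for each. Estimates of real coefficients are replaced by their real parts.

### D.1 Conditioning

For every nonzero polynomial $P$ of degree at most $k$ in $m$ variables, there is a constant $C_P$ such that [11]

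$$\operatorname{vol}\{x\in[-1,1]^m:|P(x)|\le\mu\}\le C_P\,\mu^{1/k}.$$

Under our distribution, the probability of this set is at most $\Lambda^m$ times its volume. Apply this bound to:

- the denominators in Proposition C.1, viewed as polynomials in $c$;
- the polynomials $Q$ and $\bar Q$ of the two field identities;
- one reference coupling $J^{ZZ}$ at $q$.

With probability at least $1-\eta/2$, all of them have modulus at least $\mu=(\eta/\Lambda)^{C_1}$, for a suitable constant $C_1$. We assume this from now on. Since $c$ and $\bar c$ give the same data, we may also assume that the reference coupling is positive.

Suppose the $\ell_S$ are known to accuracy $\nu$, where $\nu$ is at most a sufficiently high power of $\mu$. Proposition C.1 gives the even couplings and the products of odd couplings. We take the positive square root for the reference coupling, and divide by it to obtain the other odd couplings. The resulting estimates satisfy

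$$\|\hat J-J\|_\infty\le\mu^{-O(1)}\nu .$$

Step 3 of the algorithm gives the same bound for the $Y$ fields within distance $R$ of $q$.

### D.2 Proof of Theorem 1

For an observable $O$ on $W$, the $k$-fold commutator with $H$ has norm at most $C_2^kk!\|O\|$. Indeed, each commutator adds at most one site to a cluster, and each site meets a bounded number of terms. Hence there is a constant $t_0>0$ such that $2^{|W|}p_{t,W}$ is analytic and within $\frac12$ of $1$ on the complex disc $|t|\le t_0$. Each $g_S$ is analytic and bounded there, so Eq. (3) holds uniformly in $n$.

By Hoeffding's inequality, $O(\nu^{-2}\log(1/\eta))$ shots at a time $t\le t_0$ estimate all $g_S(t)$ to accuracy $\nu$, with failure probability at most $\eta/2$.

**A single time.** We take enough shots to estimate each $g_S(t)$ to accuracy $t^{2R+3}$. Since $r(S)\le2R+1$,

$$\hat\ell_S=\ell_S+t\,\ell_S^++O(t^2).$$

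The couplings and $Y$ fields are thus known to an error $\zeta\le\mu^{-O(1)}t$. Choose a shortest path extending $R$ edges on both sides of $q$, and set

$$\hat a_q=\frac1{Q(\hat J)}\sum_{i<j}\lambda_{ij}(\hat J)\left[\frac{\hat\ell_{\{i,\dots,j\}}-D_{ij}(\hat J)}t-E^0_{ij}(\hat J,\hat B^Y)\right]. \tag{D1}$$

By Eq. (A4) and Taylor's theorem, the bracket equals

$$\frac{\nabla D_{ij}(\hat J)\cdot(J-\hat J)}t+E_{ij}(a,b)\big|_{\hat J}+O\Big(t+\zeta+\frac{\zeta^2}t\Big).$$

The first term need not be small, but it cancels exactly in the sum by Eq. (C4). The second term gives $a_q$. Hence $|\hat a_q-a_q|\le\mu^{-O(1)}t$, and the same argument applies to $b_q$.

For large enough $C$, the choice $t=\kappa\varepsilon$ makes every error at most $\varepsilon$. The number of shots required is $O(t^{-4R-6}\log(1/\eta))\le t^{-C}$. This proves (a).

**Several times.** We use polynomial interpolation, following Ref. [4]. Estimate $g_S$ to accuracy $\nu$ at $m$ Chebyshev nodes in $[0,t_0/2]$. On this interval, its Taylor polynomial of degree $m-1$ has error $O(2^{-m})$.

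Interpolation at these nodes amplifies uniform errors by $O(\log m)$. By Markov's inequality, taking $r$ derivatives of a polynomial of degree below $m$ amplifies its uniform norm by $O(m^{2r})$ [12]. We therefore obtain both $\ell_S$ and $\ell_S^+$ to accuracy $m^{O(1)}(\nu+2^{-m})$.

This accuracy is at most $\kappa\varepsilon$ for $m=O(\log\frac1{\kappa\varepsilon})$ and the stated number of shots, allowing failure probability $\eta/2m$ at each node. Replacing the difference quotient in Eq. (D1) by the estimate of $\ell_S^+$ proves (b).

In both cases, forming the marginals takes $O(nN)$ operations and dominates the computation. ∎

### D.3 Proof of Corollary 2

For (a), apply Theorem 1(a) with accuracy and failure probability both equal to $\varepsilon_1$. At each site, choose the candidate with the known sign of $B_q^Z$, and clip its entries to $[-1,1]$. For each edge, use the estimate from one fixed endpoint.

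When the local estimate succeeds, the choice is correct unless $|B_q^Z|\le\varepsilon_1$, which has probability at most $2\Lambda\varepsilon_1$. The mean squared error of each coefficient is thus $O(\Lambda\varepsilon_1)$. The density bound gives each coefficient a second moment of at least $1/(12\Lambda^2)$. It suffices to take $\varepsilon_1$ to be a small multiple of $\varepsilon^2/\Lambda^3$.

For (b), use failure probability $\eta/2n$ and accuracy $\varepsilon_1=\min(\varepsilon,\eta/(2zn\Lambda))$. With probability at least $1-\eta$, all local estimates succeed and every edge has $|J^{ZZ}|>\varepsilon_1$. Two neighboring sites have then made the same choice between $c$ and $\bar c$ exactly when their estimates of the shared $J^{ZZ}$ have the same sign. Aligning these signs along a spanning tree completes the reconstruction. ∎
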